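# Worst-case error and magnitude-dependent recovery conditions for truncated ℓ₁ reweighting with continuation under mutual coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the reconstruction of a real $K$-sparse vector by truncated $\ell_1$ (TLP) reweighting in a dictionary of mutual coherence $M$. Tian, Sun and Zhao bounded the error of one iteration, assuming that $K<(1+1/M)/4$ and that the preceding iteration has found the support. We decrease the regularization and truncation parameters together and analyze the iteration from the zero vector. For a class of weight rules and $K<1/M$, a scalar recursion gives the exact worst-case error of every coordinate under noise with bounded correlations, until a false component can first appear. Under an explicit condition on the magnitudes and the noise, the algorithm provably finds the support and satisfies a smaller error bound than the earlier one. Without noise and with suitable parameters, this condition covers all signals with $K<(1+1/M)/2$. With averaged TLP weights, it also covers every $K<1/M-1$ for a magnitude profile of dynamic range $K^{3/2}$. The decay condition known for greedy methods needs an exponentially large range there. Finally, the function defining our limiting condition cannot be replaced by a smaller continuous one, whatever reconstruction method is used.

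*Keywords:* Sparse representation; Mutual coherence; TLP; DC decomposition; Continuation

## 1. Introduction

Sparse signal reconstruction is widely used for parameter estimation, including direction-of-arrival (DOA) and power estimation. The $\ell_1$ penalty makes the problem convex, but it also shrinks large coefficients. Reweighting [2] and nonconvex surrogates, such as the TLP [3] and the minimax concave penalty (MCP) [4], reduce this bias.

Tian, Sun and Zhao [1] combined the TLP with a difference of convex functions (DC) decomposition. Their main result, Theorem 2 of [1], requires $K<(1+1/M)/4$, a range inherited from Donoho, Elad and Temlyakov [5]. It also assumes that the support has already been identified. Cai, Wang and Xu [6] proved that plain $\ell_1$ minimization is stable for $K<(1+1/M)/2$, and that this range is sharp for arbitrary signals.

Going further requires more information. Herzet et al. [7] assume that part of the support is known. Herzet, Drémeau and Soussen [8] exploit unequal magnitudes and reach $K<1/M$ with orthogonal matching pursuit (OMP) and orthogonal least squares. This is the closest earlier result known to us. At any fixed fraction above one half of this range, however, its hypothesis forces an exponentially large dynamic range. For reweighted $\ell_1$ minimization, a gain over the $\ell_1$ threshold has been proved for Gaussian matrices [9]. Zhang [10] proved support recovery for TLP reweighting under sparse eigenvalue conditions.

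In this paper, we replace the support assumption of [1] by a condition on the magnitudes and the noise. When the magnitudes are sufficiently spread, the admissible sparsity grows by a factor approaching four relative to [1], and two relative to [6]. Our noiseless conditions cover every signal satisfying the decay condition of [8], as well as profiles with polynomial or bounded dynamic range. We also determine the exact worst case of the iteration before false components appear, and prove a converse that applies to all reconstruction methods.

Section 2 gives the model and reviews the existing guarantees. Section 3 presents the algorithm and the theorems, Section 4 works out examples, and Section 5 concludes. The main proofs are in the appendices.

## 2. Background

### 2.1. Signal model

Consider

$$\mathbf y=\boldsymbol\Phi\mathbf x_0+\mathbf n,\qquad \mathbf x_0\in\mathbb R^Q, \tag{1}$$

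where $\boldsymbol\Phi$ is real or complex and has unit-norm columns. Let $\mathbf G=\operatorname{Re}\{\boldsymbol\Phi^{\rm H}\boldsymbol\Phi\}$, and suppose that $|G_{ij}|\le M$ for $i\ne j$, with $0<M<1$. We write

$$N=1+1/M.$$

The coordinates are labeled so that the support is $S=\{1,\dots,K\}$ and the magnitudes $b_i=|x_{0,i}|$ satisfy $b_1\ge\dots\ge b_K>0$. The dynamic range is $D=b_1/b_K$. The signs are arbitrary.

We use two noise bounds, $\|\mathbf n\|_2\le\delta$ and $\|\operatorname{Re}\{\boldsymbol\Phi^{\rm H}\mathbf n\}\|_\infty\le\nu$. The first implies the second with $\nu=\delta$. For every real $\mathbf z$,

$$\|\boldsymbol\Phi\mathbf z\|_2^2\ge(1+M)\|\mathbf z\|_2^2-M\|\mathbf z\|_1^2. \tag{2}$$

If $\mathbf z$ is supported in $S$, the right side is at least $(1-(K-1)M)\|\mathbf z\|_2^2$.

### 2.2. TLP reweighting

The DC treatment of the penalty $\min(|x|/\tau,1)$ in [1] leads to the program

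$$\min_{\mathbf x\in\mathbb R^Q}\ \epsilon\|\mathbf x_T\|_1+\|\mathbf x_{T^c}\|_1\quad\text{s.t.}\quad\|\mathbf y-\boldsymbol\Phi\mathbf x\|_2\le\eta. \tag{3}$$

Here $0<\epsilon<1$, $\eta\ge\delta$, and $T$ is the set on which the preceding iterate exceeds $\tau$ in magnitude. We put $\Delta=\delta+\eta$.

### 2.3. Brief review of existing guarantees

Theorem 2 of [1] states that, if $T=S$ and $K<N/4$, a solution of (3) satisfies

$$\|\hat{\mathbf x}-\mathbf x_0\|_2^2\le\frac{\Delta^2}{1+M-MK(1+\epsilon)^2}. \tag{4}$$

Theorem 2 of [8] states that OMP and orthogonal least squares recover $S$ from noiseless data if

$$K<\frac1M\quad\text{and}\quad b_k>\frac{2M(K-k)}{1-kM}\,b_{k+1}\quad(1\le k<K). \tag{5}$$

Let $K=pN$ with $1/2<p<1$. For $k\le K-N/2$, the factor in (5) is at least $(3/2-p)^{-1}$. Hence (5) forces

$$D\ge(3/2-p)^{-\lfloor(p-1/2)N\rfloor},$$

which is exponential in $K$ for fixed $p$.

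## 3. Reconstruction with continuation

We first determine the worst case of the iteration. We then derive explicit recovery conditions and examine their optimality.

### 3.1. Theory on TLP reweighting with continuation

Let $r_1\ge r_2\ge\dots>0$, and let $\omega:[0,\infty)\to(0,1]$ be nonincreasing with $\omega(0)=1$. Starting from $\hat{\mathbf x}^{(0)}=\mathbf 0$, define

$$\hat{\mathbf x}^{(m)}\in\arg\min_{\mathbf x\in\mathbb R^Q}\ \frac12\|\mathbf y-\boldsymbol\Phi\mathbf x\|_2^2+(1+M)r_m\sum_q w_q|x_q|,\qquad w_q=\omega\!\left(\frac{|\hat x^{(m-1)}_q|}{r_m}\right). \tag{6}$$

We mainly use the *TLP rule* $\omega_\theta$ and the *averaged rule* $\bar\omega$:

$$\omega_\theta(u)=\begin{cases}1,&u\le\theta,\\ \epsilon,&u>\theta,\end{cases}\qquad\qquad\bar\omega(u)=\max(1-u/2,\ \epsilon).$$

With the TLP rule, $\hat{\mathbf x}^{(m)}$ solves (3) with $\tau=\theta r_m$ and with $\eta$ equal to its residual norm $\eta_m$. The rule $\bar\omega$ is the average of $\omega_\theta$ over $0<\theta<2(1-\epsilon)$. Apart from the floor $\epsilon$, it is the derivative of an MCP [4], which corresponds to firm shrinkage [11]. Decreasing the thresholds is also an established device; see [12,13].

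For the exact analysis, assume that for some $\kappa\in[1,2]$,

$$\omega(\kappa t)\ge1-(\kappa-1)t\qquad(0\le t\le1). \tag{7}$$

This holds with $\kappa=1$ for $\omega_\theta$ when $\theta\ge1$. It holds with $\kappa=2$ for $\bar\omega$, and for the weights $1/(1+u/2)$ of the type used in [2].

Let $K<N$. Starting from $e_i^{(0)}=b_i$, define for $i\in S$

$$\begin{aligned}
v_i^{(m)}&=\omega\big((b_i-e_i^{(m-1)})/r_m\big),\\
N\rho_m&=\frac\nu M+\sum_{i=1}^K\min\big(b_i,\ \rho_m+v_i^{(m)}r_m\big),\\
e_i^{(m)}&=\min\big(b_i,\ \rho_m+v_i^{(m)}r_m\big).
\end{aligned} \tag{8}$$

The right side of the middle equation is positive at zero and has slope at most $K<N$. Thus it determines a unique real $\rho_m$, which is positive.

**Theorem 1.** *Assume (7), $K<N$ and $\|\operatorname{Re}\{\boldsymbol\Phi^{\rm H}\mathbf n\}\|_\infty\le\nu$.*

*(a) If $\rho_j<r_j$ for all $j\le m$, then $\hat{\mathbf x}^{(m)}$ is unique, vanishes outside $S$, and satisfies*

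$$|\hat x_i^{(m)}-x_{0,i}|\le e_i^{(m)}\qquad(i\in S). \tag{9}$$

*(b) If $K<1/M$, there is an instance of (1), with the given $M$, magnitudes and $\nu$, that has the following two properties. Equality holds in (9) for all $i\in S$ whenever $\rho_j\le r_j$ for all $j\le m$. At the first $m$ with $\rho_m>r_m$, the iterate has a nonzero entry outside $S$.*

The proof is given in Appendix A.

Remarks on Theorem 1:

(i) Recursion (8) is a deterministic, worst-case counterpart of the state evolution used for random matrices [14]. One instance is extremal for all coordinates and all the iterations covered.

(ii) In case (a), if $\|\mathbf n\|_2\le\delta$, then (2) gives

$$\|\hat{\mathbf x}^{(m)}-\mathbf x_0\|_2^2\le\frac{(\delta+\eta_m)^2}{1+M-MK}.$$

This is (4) with $(1+\epsilon)^2$ replaced by $1$. It holds even before the whole support has been found.

### 3.2. The proposed algorithm

The algorithm is listed in Table 1. It does not take $K$ or the magnitudes as input.

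**Table 1.** TLP reweighting with continuation.

| Stage | Operation |
|---|---|
| Initialization | Choose $0<\epsilon<1$, $1/2<\gamma<1$, and either $\omega_\theta$ with $0<\theta\le1$ or $\bar\omega$. Set $\hat{\mathbf x}^{(0)}=\mathbf 0$ and $r_0=\Vert\operatorname{Re}\{\boldsymbol\Phi^{\rm H}\mathbf y\}\Vert_\infty/(1+M)$. |
| Iteration | Solve (6) with $r_m=\gamma^m r_0$, and set $T=\operatorname{supp}\hat{\mathbf x}^{(m)}$. |
| Termination | Stop when some real $\mathbf z$ supported in $T$ satisfies $\Vert\mathbf y-\boldsymbol\Phi\mathbf z\Vert_2\le\delta$. Return a solution $\hat{\mathbf x}$ of (3) with this $T$. |

To each rule we attach a function $\psi$, which will bound the error of a coordinate in units of $r_m$. For the TLP rule, put $c=\theta+2/\gamma$ and

$$\psi(t)=\begin{cases}t,&0\le t\le\theta,\\ \min\{2,\max(1,t)\},&\theta<t\le c,\\ 1+\epsilon,&t>c.\end{cases} \tag{10}$$

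For the averaged rule, put $\beta=4\gamma/(2\gamma-1)$ and

$$\psi(t)=\min\{t,\ 2,\ \max(\beta-t,1+\epsilon)\}. \tag{11}$$

**Theorem 2.** *Let $\|\mathbf n\|_2\le\delta\le\eta$.*

*(a) Suppose that*

$$\sum_{i=1}^K\psi(b_i/r)+\frac{\delta}{Mr}<1+\frac1M\qquad\text{for all }r\ge\gamma b_K/2. \tag{12}$$

*Then $(1+\epsilon)K<N$, and every iterate $\hat{\mathbf x}^{(m)}$ computed by the algorithm vanishes outside $S$. The algorithm stops with $T=S$ after at most $1+\log(4D)/\log(1/\gamma)$ iterations.*

*(b) Whenever $T=S$ and $(1+\epsilon)K<N$, every solution of (3) satisfies*

$$\|\hat{\mathbf x}-\mathbf x_0\|_2^2\le\frac{1-p+\epsilon^2p}{(1-(1+\epsilon)p)^2}\cdot\frac{\Delta^2}{1+M},\qquad p=\frac KN. \tag{13}$$

*In particular, the output of the algorithm satisfies (13) under (12).*

The proof is given in Appendix B.

Remarks on Theorem 2:

(i) Part (a) proves the identity $T=S$ that is assumed in [1].

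(ii) Bound (13) is smaller than (4) wherever (4) applies and $\Delta>0$, because

$$(1-(1+\epsilon)p)^2-(1-p+\epsilon^2p)\big(1-(1+\epsilon)^2p\big)=\epsilon^2(1+\epsilon)^2p^2.$$

(iii) Since $\psi\le2$, no spread of the magnitudes is needed when $K<N/2$. In that range, (12) holds as soon as $b_K>2\delta/[\gamma(1-(2K-1)M)]$.

(iv) The gain beyond $N/2$ has a simple source. At scale $r$, only coefficients comparable to $r$ can cost two units in (12). Much larger ones cost $1+\epsilon$, and much smaller ones cost almost nothing.

### 3.3. Parameter selection

A smaller $\epsilon$ and a slower schedule weaken (12). As $\epsilon\to0$ and $\gamma\to1$, the function (11) tends to

$$\psi^*(t)=\begin{cases}t,&0\le t\le2,\\4-t,&2\le t\le3,\\1,&t\ge3.\end{cases}$$

**Corollary 1.** *Let $\delta=\eta=0$.*

*(a) The averaged rule recovers $\mathbf x_0$ exactly if*

$$\Psi:=\sup_{r>0}\sum_{i=1}^K\psi^*(b_i/r)<N \tag{14}$$

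*and the parameters satisfy $K\max(\epsilon,\beta-4)<N-\Psi$.*

*(b) The TLP rule recovers $\mathbf x_0$ exactly, for all sufficiently small $\epsilon$, $\theta$ and $1-\gamma$, if*

$$K+\max_k\sum_{i\ge k}(2b_i/b_k-1)_+<N. \tag{15}$$

*Condition (5) implies (15).*

**Proof.** Part (a) follows from $\psi\le\psi^*+\max(\epsilon,\beta-4)$.

For (b), fix $r$ and let $k$ be the first index with $b_k\le cr$. The sum in (12) is at most

$$(1+\epsilon)K+\sum_{i\ge k}(cb_i/b_k-1)_+,$$

where the last sum is absent if there is no such $k$. Letting $\epsilon\to0$ and $c\to2$ proves the recovery claim. Under (5), for $k<K$,

$$\sum_{i\ge k}(2b_i/b_k-1)_+\le1+(K-k)(2b_{k+1}/b_k-1)_+<1+1/M-K.$$

For $k=K$, the sum equals $1<N-K$. ∎

Condition (15) is not stated in [8], although it can also be derived for OMP from Lemma 4 there. Section 4 gives profiles that satisfy (14) but not (15).

### 3.4. Discussions

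#### 3.4.1. Optimality of the condition and need for continuation

**Theorem 3.** *(a) Let $\varphi$ be continuous, with $0\le\varphi\le\psi^*$ and $\varphi\ne\psi^*$. There are dictionaries of arbitrarily small coherence $M$, each admitting two $K$-sparse vectors with different supports, the same magnitudes and the same noiseless measurements, such that*

$$\sup_{r>0}\sum_{i=1}^K\varphi(b_i/r)<1+1/M.$$

*The ratio $K/N$ can be taken arbitrarily close to any number in $[1/2,1]$.*

*(b) Let $N$ be an integer and $N/2<K<N$. There is a dictionary of coherence $M$ on which the fixed-parameter iteration (3) fails for every nonnegative $\mathbf x_0$ with $K$ nonzero entries. Precisely, if $\delta=\eta=0$, $\tau<b_K$ and the initial estimate is zero, then every subsequent iterate has magnitude at least $b_K$ at every position outside $S$.*

The proof is given in Appendix C.

By (a), lowering $\psi^*$ continuously anywhere invalidates (14) as a recovery guarantee. This remains true for a method that knows the magnitudes and has unlimited computing time. It does not say that every signal violating (14) is unrecoverable. By (b), our gain beyond $N/2$ is unavailable to the fixed-parameter iteration started from zero.

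#### 3.4.2. Fine DOA grids

The preceding guarantees, like (4), require small coherence. They do not cover a fine DOA grid, where $M$ is close to one. For the covariance dictionary of [1], the conditional bound can nevertheless be freed from coherence.

**Proposition 1.** *Let $\boldsymbol\Phi$ have columns $(2L-1)^{-1/2}(e^{j\pi l\sin\alpha_q})_{|l|<L}$ on any grid of angles $\alpha_q$. Assume that $\mathbf x_0\ge0$, $T=S$, $\|\mathbf n\|_2\le\delta\le\eta$, and that $\boldsymbol\Phi_S$ has full column rank. Put*

$$\mu=\frac{\big[\epsilon\sqrt{2L-1}\,\Delta-(\eta-\delta)\big]_+}{1-\epsilon}.$$

*Then every solution of (3) satisfies*

$$\|\hat{\mathbf x}_{S^c}\|_1\le\mu,\qquad\|\hat{\mathbf x}_S-\mathbf x_0\|_2\le\frac{\Delta+\mu}{\sigma_{\min}(\boldsymbol\Phi_S)}.$$

The rank condition holds for any $K\le2L-1$ distinct columns. The proof, in Appendix D, uses the fact that the zero lag measures total power. A related mechanism appears in nonnegative least squares [15]. This proposition retains the assumption $T=S$.

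## 4. Examples

We evaluate (14) for three families of magnitudes. The data are noiseless, and the parameters are chosen as in Corollary 1(a). Each conclusion holds for every dictionary of coherence at most $M$, every support and every sign pattern.

We use one elementary fact. If $f$ has total upward variation at most $2$, then $\sum_{j=1}^K f(d+j)\le2+\int_d^{d+K}f$.

In the first example, the magnitudes are $1,2,\dots,K$. The mean of $\psi^*$ over $[0,t]$ equals $t/2$ for $t\le2$, equals $4-t/2-4/t$ for $2\le t\le3$, and equals $1+1/(2t)$ for $t\ge3$. Its maximum is $4-2\sqrt2$. Hence $\Psi\le(4-2\sqrt2)K+2$, and recovery is guaranteed for

$$K<\frac{2+\sqrt2}{4}(N-2)\approx0.85\,(N-2).$$

For this profile, (5) reaches only $K\sim N/2$ and (15) reaches $K\sim0.8N$.

In the second example, the magnitudes are $(d+j)^{3/2}$ for $1\le j\le K$, where $d\ge0$. Put $f(s)=\psi^*(s^{3/2}/r)-1$. This function is at least $-1$, and it is first negative and then nonnegative. Integration by parts gives

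$$\int_0^\infty f=\tfrac35r^{2/3}\big(3^{5/3}-2^{8/3}\big)<0,$$

since $3^5<2^8$. Thus $\int_0^Uf\le0$ for every $U$, and $\int_d^{d+K}f\le d$. It follows that

$$\Psi\le K+d+2.$$

With $d=0$, recovery holds for **every $K<1/M-1$ with $D=K^{3/2}$**. With $d=\zeta N$ and $0<\zeta<1$, it holds for **every $K<(1-\zeta)N-2$ with $D\le\zeta^{-3/2}$**, a range that does not grow with $K$.

In the last example, the magnitudes are independent copies of a positive random variable $B$. Since $\psi^*$ has bounded variation, the Glivenko–Cantelli theorem gives $\Psi/K\to\Gamma:=\sup_r\mathbb E\,\psi^*(B/r)$ almost surely. Hence (14) eventually holds if $\limsup K/N<1/\Gamma$. For $B$ uniform on $(0,1)$, we have $1/\Gamma=(2+\sqrt2)/4$. Numerical evaluation gives $1/\Gamma\approx0.925$ for Gaussian coefficients and $1/\Gamma\approx0.96$ for Laplace coefficients. No proof depends on these two numerical values.

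## 5. Conclusion

We have analyzed TLP reweighting with continuation from the zero vector. Under an explicit condition on magnitudes and noise, the algorithm identifies the support and improves the error bound of [1]. For suitably spread magnitudes, its guarantee extends almost to $K=1/M$ with polynomial dynamic range. The function defining the limiting condition for the averaged rule cannot be lowered continuously for any method. The exact worst case after false components have appeared is not determined here.

## Appendix A. Proof of Theorem 1

Write $\operatorname{soft}(z,t)=\operatorname{sign}(z)(|z|-t)_+$. We begin with a single step of (6).

**Lemma 1.** *Let $K<N$. Consider (6) with scale $r$ and weights $w_q\in(0,1]$ that equal $1$ outside $S$. Suppose that $0\le\rho<r$ and that the numbers $e_i$, $i\in S$, satisfy*

$$e_i\ge\max\{\min(b_i,\rho+w_ir),\ \rho-w_ir\},\qquad\sum_ie_i+\frac\nu M\le N\rho. \tag{16}$$

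*Then the minimizer is unique and vanishes outside $S$. For $i\in S$, it satisfies*

$$|\hat x_i-x_{0,i}|\le e_i,\qquad|\hat x_i|\le b_i+(\rho-w_ir)_+.$$

**Proof.** Define

$$\boldsymbol\xi(\mathbf x)=\frac{((1+M)\mathbf I-\mathbf G)(\mathbf x-\mathbf x_0)+\operatorname{Re}\{\boldsymbol\Phi^{\rm H}\mathbf n\}}{1+M}.$$

All entries of $(1+M)\mathbf I-\mathbf G$ have magnitude at most $M$, so

$$\|\boldsymbol\xi(\mathbf x)\|_\infty\le\frac{\|\mathbf x-\mathbf x_0\|_1+\nu/M}{N}.$$

Moreover,

$$\operatorname{Re}\{\boldsymbol\Phi^{\rm H}(\mathbf y-\boldsymbol\Phi\mathbf x)\}=(1+M)(\mathbf x_0+\boldsymbol\xi(\mathbf x)-\mathbf x).$$

The optimality conditions for (6) are therefore equivalent to

$$x_q=\operatorname{soft}(x_{0,q}+\xi_q(\mathbf x),\ w_qr)\quad\text{for all }q. \tag{17}$$

Let $\mathcal B$ be the box of vectors supported in $S$ with $|x_i-x_{0,i}|\le e_i$. On $\mathcal B$ we have $\|\boldsymbol\xi\|_\infty\le\rho<r$, so the right side of (17) vanishes outside $S$.

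For $i\in S$, assume by symmetry that $x_{0,i}=b_i$. The right side of (17) has magnitude at most $b_i+(\rho-w_ir)_+$, and it is at least $\operatorname{soft}(b_i-\rho,w_ir)$. Also,

$$b_i-\operatorname{soft}(b_i-\rho,w_ir)=\begin{cases}\min(b_i,\rho+w_ir),&\rho-w_ir\le b_i,\\ \rho-w_ir,&\text{otherwise}.\end{cases} \tag{18}$$

By (16), the right side of (17) thus maps $\mathcal B$ continuously into itself. Brouwer's fixed-point theorem gives a minimizer with the stated bounds.

All minimizers have the same value of $\boldsymbol\Phi\mathbf x$, by strict convexity of the squared norm. They therefore have the same residual correlations. Outside $S$, these have magnitude at most $(1+M)\rho<(1+M)r$, so all minimizers vanish there. Uniqueness follows from (2) and $K<N$. ∎

*Proof of (a).* We prove (9) and the support inclusion by induction, together with the assertion

$$|\hat x_i^{(m)}|\le\kappa b_i\quad\text{whenever }b_i\le r_m.$$

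The zero initial vector satisfies all the required bounds. At step $m$, the induction hypothesis gives $w_q=1$ outside $S$. It also gives $|\hat x_i^{(m-1)}|\ge b_i-e_i^{(m-1)}$, and hence $w_i\le v_i^{(m)}$.

If $b_i\le r_m$, then $|\hat x_i^{(m-1)}|\le\kappa b_i$, because the scales are nonincreasing. By (7),

$$\rho_m-w_ir_m\le(1-w_i)r_m\le(\kappa-1)b_i\le b_i.$$

If $b_i>r_m$, the inequality $\rho_m-w_ir_m\le b_i$ is immediate. In both cases,

$$\rho_m-w_ir_m\le\min(b_i,\rho_m)\le e_i^{(m)}.$$

Together with $w_i\le v_i^{(m)}$ and (8), this verifies (16). Lemma 1 completes the induction, including the additional assertion.

*Proof of (b).* We use an equiangular dictionary, of the kind used in the sharpness examples of [6,8]. Take $Q=K+1$ and

$$\mathbf G=(1+M)\mathbf I-M\mathbf 1\mathbf 1^{\rm T}. \tag{19}$$

This matrix is positive definite because $K+1<N$. Set

$$\boldsymbol\Phi=\mathbf G^{1/2},\qquad\mathbf x_0=(b_1,\dots,b_K,0)^{\rm T},\qquad\mathbf n=-\nu\boldsymbol\Phi^{-1}\mathbf 1.$$

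Each problem (6) then has a unique minimizer. Furthermore, $\boldsymbol\xi(\mathbf x)=-\rho\mathbf 1$, where

$$N\rho=\nu/M+\sum_q(x_{0,q}-x_q).$$

Suppose that the preceding iterate has entries $b_i-e_i^{(m-1)}$ on $S$ and last entry zero. Then $w_i=v_i^{(m)}$, and (7) gives $(1-w_i)r_m\le b_i$ as above. The first case of (18) therefore applies to every real $\rho\le r_m$.

Consequently, a vector with last entry zero satisfies (17) exactly when $|\rho|\le r_m$ and

$$b_i-x_i=\min(b_i,\rho+v_i^{(m)}r_m)\qquad(i\in S).$$

Summing these equations forces $\rho=\rho_m$. Such a vector exists if and only if $\rho_m\le r_m$, and its errors are then $e_i^{(m)}$. Induction proves (b). ∎

## Appendix B. Proof of Theorem 2

*Consequences of (12).* For both rules, $\psi(2)=2$ and $\psi(t)\ge1+\epsilon$ for $t\ge2$. Taking $r=b_K/2$ gives

$$(1+\epsilon)(K-1)+2+\frac{2\delta}{Mb_K}<N.$$

Therefore $(1+\epsilon)K<N$, $KM<1$, and

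$$2\delta<(1-KM)b_K\le\sqrt{1-(K-1)M}\;b_K. \tag{20}$$

In particular, $\|\boldsymbol\Phi\mathbf x_0\|_2>\delta$. This implies $\mathbf x_0^{\rm T}\operatorname{Re}\{\boldsymbol\Phi^{\rm H}\mathbf y\}>0$, so $r_0>0$. We also have

$$r_0\le(1+(K-1)M)b_1+\delta\le2b_1.$$

*The induction.* Extend $r_m=\gamma^mr_0$ to negative $m$, and put $\hat{\mathbf x}^{(m)}=\mathbf 0$ for $m\le0$. By the choice of $r_0$, these vectors satisfy (6).

Let $m_*$ be the smallest integer with $2r_{m_*}<b_K$. Then (12) applies to $r_m$ for every $m\le m_*$. We claim that, for these $m$,

$$\operatorname{supp}\hat{\mathbf x}^{(m)}\subseteq S,\qquad|\hat x_i^{(m)}-x_{0,i}|\le r_m\psi(b_i/r_m). \tag{21}$$

For the TLP rule, we also claim that $|\hat x_i^{(m)}|\le b_i$ whenever $b_i\le\theta r_m$. These claims hold for all sufficiently negative $m$, since $\psi(t)=t$ near zero.

For the induction step, set

$$r=r_m,\qquad e_i=r\psi(b_i/r),\qquad\rho=\frac{\sum_ie_i+\delta/M}{N}.$$

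Condition (12) gives $\rho<r$, and the weights outside $S$ equal one. To apply Lemma 1 with $\nu=\delta$, it suffices to show that

$$\max\{\min(b_i,(1+w_i)r),\ (1-w_i)r\}\le e_i. \tag{22}$$

*The TLP rule.* There are three cases.

- If $b_i\le\theta r$, the additional induction claim gives $w_i=1$. Then (22) holds, and Lemma 1 will preserve the additional claim.
- If $\theta r<b_i\le cr$, the left side of (22) is at most $\max\{\min(b_i,2r),r\}=e_i$.
- If $b_i>cr$, then $|\hat x_i^{(m-1)}|\ge b_i-2r/\gamma>\theta r$. Thus $w_i=\epsilon$, and (22) holds.

*The averaged rule.* Let $e'=|\hat x_i^{(m-1)}-x_{0,i}|$. Since $e'\le b_i$, we have $|\hat x_i^{(m-1)}|\le2b_i$. Hence

$$(1-w_i)r\le\min(b_i,r)\le e_i.$$

As $(1+w_i)r\le2r$, it remains to prove

$$(1+w_i)r\le\max\{\beta r-b_i,\ (1+\epsilon)r\}. \tag{23}$$

The definition of $\bar\omega$ gives

$$(1+w_i)r\le\max\{2r-(b_i-e')/2,\ (1+\epsilon)r\}.$$

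By induction, either $e'\le\beta r/\gamma-b_i$ or $e'\le(1+\epsilon)r/\gamma$. In the first case,

$$2r-\frac{b_i-e'}2\le\Big(2+\frac{\beta}{2\gamma}\Big)r-b_i=\beta r-b_i.$$

In the second case,

$$2r-\frac{b_i-e'}2\le\frac{(\beta r-b_i)+(1+\epsilon)r}{2},$$

because

$$\beta-4=\frac{4(1-\gamma)}{2\gamma-1}\ge\frac{(1+\epsilon)(1-\gamma)}{\gamma}.$$

This proves (23), and (21) follows for both rules.

*Termination.* At step $m_*$, all errors are at most $2r_{m_*}<b_K$, so the support equals $S$. In particular, $m_*\ge1$. The bound $r_0\le2b_1$ gives $m_*\le1+\log(4D)/\log(1/\gamma)$.

The stopping test is passed when $T=S$. If $T\subsetneq S$, then by (2) and (20), every real $\mathbf z$ supported in $T$ satisfies

$$\|\mathbf y-\boldsymbol\Phi\mathbf z\|_2\ge\sqrt{1-(K-1)M}\;b_K-\delta>\delta.$$

Thus the algorithm cannot stop with a smaller set. This proves (a).

*The error bound.* We adapt the inner-product argument of [6]. Put $\boldsymbol\vartheta=\hat{\mathbf x}-\mathbf x_0$. Feasibility and optimality give

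$$\|\boldsymbol\Phi\boldsymbol\vartheta\|_2\le\Delta,\qquad\|\boldsymbol\vartheta_{S^c}\|_1\le\epsilon\|\boldsymbol\vartheta_S\|_1.$$

Let $u=\|\boldsymbol\vartheta_S\|_2$ and $a=\|\boldsymbol\Phi\boldsymbol\vartheta_S\|_2$. We may assume $u>0$, since otherwise $\boldsymbol\vartheta=\mathbf 0$. As $MK=(1+M)p$, inequality (2) gives $a^2\ge(1+M)(1-p)u^2$. Consequently,

$$\Delta a\ge\boldsymbol\vartheta_S^{\rm T}\mathbf G\boldsymbol\vartheta\ge a^2-\epsilon MKu^2\ge a^2\,\frac{1-(1+\epsilon)p}{1-p}.$$

It follows that

$$(1+M)u^2\le\frac{(1-p)\Delta^2}{(1-(1+\epsilon)p)^2}.$$

Now apply (2) to $\boldsymbol\vartheta$, using $\|\boldsymbol\vartheta\|_1\le(1+\epsilon)\sqrt K\,u$:

$$(1+M)\|\boldsymbol\vartheta\|_2^2\le\Delta^2\left[1+\frac{(1+\epsilon)^2p(1-p)}{(1-(1+\epsilon)p)^2}\right]=\frac{(1-p+\epsilon^2p)\Delta^2}{(1-(1+\epsilon)p)^2}.$$

This proves (b). ∎

## Appendix C. Proof of Theorem 3

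For integer $N$, take $Q=N$ columns with Gram matrix (19). This dictionary has coherence $1/(N-1)$, and its null space is spanned by $\mathbf 1$.

*Proof of (a).* By continuity, there is $t_0>0$ with $t_0\ne2$ and $\varphi(t_0)<\psi^*(t_0)$. Put $u=t_0$ if $t_0\le3$, and $u=-t_0$ otherwise. In either case,

$$\psi^*(|u|)+\psi^*(|2-u|)=2.$$

The function $g(r)=\varphi(|u|/r)+\varphi(|2-u|/r)$ therefore satisfies $g(1)<2$ and $g\le4$. Choose a neighborhood $U\subset(0,2)$ of $1$ and a number $s>0$ such that $g\le2-s$ on $U$ and $\psi^*(2/r)\le2-s$ outside $U$.

For integers $A\ge1$ and $B\ge0$, let $N=2A+2B+2$. Let $\mathbf x$ consist of:

- $A$ zeros and $A$ entries equal to $2$;
- the pair $(u,\,2-u)$;
- the pairs $(10^j,\,2-10^j)$ for $1\le j\le B$.

The vectors $\mathbf x$ and $\mathbf x-2\cdot\mathbf 1$ have the same measurements and the same magnitudes, but different supports. We bound $\sum_i\varphi(b_i/r)$ in three ranges.

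- If $r\in U$, each of the last $2B$ entries contributes at most $1$. The sum is at most $2A+(2-s)+2B=N-s$.
- If $r\le2$ and $r\notin U$, the sum is at most $(2-s)A+4+2B=N+2-sA$.
- If $r>2$, each entry equal to $2$ contributes at most $1$. At most one of the last $B$ pairs has a magnitude in $(r,3r)$. The sum is therefore at most $A+4+(2B+2)=N+4-A$.

For all sufficiently large $A$, the supremum is below $N$, whatever the value of $B$. Finally, $K/N=1-A/(2A+2B+2)$ can approximate any number in $[1/2,1]$.

*Proof of (b).* The feasible vectors are $\mathbf x_0-t\mathbf 1$, $t\in\mathbb R$. Suppose that the total weight on $S$ exceeds the total weight outside $S$. Then the objective strictly decreases for $t<b_K$, so every minimizer has $t\ge b_K$.

The weight inequality holds at the first step because $K>N-K$. Once $t\ge b_K>\tau$, the next total weight outside $S$ is $\epsilon(N-K)$, while that on $S$ is at least $\epsilon K$. The inequality therefore persists at every step. ∎

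## Appendix D. Proof of Proposition 1

Let $s=\|\hat{\mathbf x}_{S^c}\|_1$. The row $l=0$ of $\boldsymbol\Phi$ gives $|\sum_q(\hat x_q-x_{0,q})|\le\sqrt{2L-1}\,\Delta$. Since $\mathbf x_0\ge0$,

$$\|\mathbf x_0\|_1-\|\hat{\mathbf x}_S\|_1\le\sqrt{2L-1}\,\Delta+s.$$

The residual norm of $\hat{\mathbf x}_S$ is at most $\eta+s$. If $s>0$, put $t=s/(s+\eta-\delta)$. Then $(1-t)\hat{\mathbf x}_S+t\mathbf x_0$ is feasible. Comparing its objective value with that of $\hat{\mathbf x}$ yields

$$s\le\epsilon t\big(\sqrt{2L-1}\,\Delta+s\big),$$

which rearranges to $s\le\mu$. The second bound follows from $\|\boldsymbol\Phi(\hat{\mathbf x}_S-\mathbf x_0)\|_2\le\Delta+s$. ∎
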